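# A near-maximal quantum query speedup for noisy tensor completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Fontana *et al.* (2025) extend the quartic quantum speedup of the Kikuchi method to tensor completion and to certain structured tensors. We show that in the query model, with a structured pattern of observations, the speedup for completion can be essentially as large as possible. For every order $k\ge2$ and every constant noise rate in $(0,1/2)$, we give a randomized construction of at most $n$ observed positions in a rank-one sign tensor of dimension $n$. A quantum algorithm predicts a designated missing entry with $\mathrm{polylog}(n)$ queries. Every classical algorithm needs $n/\mathrm{polylog}(n)$ queries, even though it knows the observed positions. Both bounds are optimal up to polylogarithmic factors, and with $O(n\log n)$ observations they hold for almost every entry. We also obtain a partial Boolean function on $n$ bits with bounded-error quantum query complexity $\mathrm{polylog}(n)$ and randomized query complexity $n/\mathrm{polylog}(n)$. At this quantum cost, the Forrelation bounds known to us give $n^{1-\Theta(1/\log\log n)}$. The results are asymptotic, assume coherent access to the entries, and do not cover uniformly random observations.

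## 1 Introduction

### 1.1 Motivation

Quantum versions of the Kikuchi method solve several spiked tensor problems quartically faster than the classical power method [1, 2]. Fontana *et al.* [3] give explicit circuits for this method. They also extend it to recovery from sparse observations, and to detection for the structured tensors obtained by symmetrizing asymmetric data. They suggest that the speedup may resist dequantization, and point out that the largest query separation for total Boolean functions is also quartic.

For total functions the exponent four is indeed a ceiling [4], and it is attained even against randomized algorithms [5]. The comparison raises two questions about tensor completion:

- Can a superquadratic speedup be proved against **every classical algorithm** with the same access to the entries?
- Is **four the largest possible exponent** once the pattern of observations may be structured?

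We show that the answers are yes and no, and we determine the largest possible gap up to polylogarithmic factors.

### 1.2 Tensor completion

We use the signed asymmetric model of [3], with a fixed set of observed positions. The *spike* consists of vectors $\vec z_1,\dots,\vec z_k\in\{\pm1\}^n$, and
$$T^*=\vec z_1\otimes\cdots\otimes\vec z_k .$$
For each position $s$ in a *mask* $\mathcal S\subseteq[n]^k$, the observation is $T_s=T^*_s\xi_s$. The $\xi_s$ are independent signs of mean $\rho\in(0,1)$, so the noise rate is $(1-\rho)/2$. Equivalently, $T$ is a planted kXOR instance with clause set $\mathcal S$.

The mask is public. A query returns one observed entry, and quantum queries may be made in superposition. The noise is drawn once, so repeating a query returns the same value. The task is to output $T^*_s$ at a given unobserved position $s$.

### 1.3 The Kikuchi method and quantum algorithms

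The Kikuchi method [6] turns a tensor into a signed graph whose high-energy eigenvectors correlate with the spike. The quantum algorithms [1, 2, 3] prepare a *guiding state* and amplify its high-energy component.

Schmidhuber and Hastings [7] remove the logarithmic losses in the required number of observations, and retain a quartic speedup for detection and weak recovery. Hastings [8] obtains a sixth-power speedup for tensor PCA under an assumption on the density of states. Gupta *et al.* [9] reduce the gap for planted kXOR to quadratic when $k$ is large. Each of these speedups compares the running times of particular algorithms.

Our algorithm uses the guided step repeatedly. The mask is a chain of random blocks, and the high-energy state of each block supplies the guiding state for the next. The missing entry is the sign accumulated along the chain.

### 1.4 Summary of contributions

**A near-maximal separation.** Our main result is the following.

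**Theorem 1.** *Fix $k\ge2$ and $\rho\in(0,1)$. For all large $n$ there are a mask $\mathcal S\subseteq[n]^k$ with $|\mathcal S|\le n$ and a position $s^\circ\notin\mathcal S$ such that:*

*(a) A quantum algorithm makes $O(\log^{21}n)$ queries and, for every spike, outputs $T^*_{s^\circ}$ with probability $1-o(1)$ over the noise and its measurements. Given an adjacency oracle for the mask, it uses $\mathrm{polylog}(n)$ gates and oracle calls.*

*(b) For a uniformly random spike, every adaptive randomized classical algorithm that knows $\mathcal S$ and makes at most $n/\log^{100}n$ queries outputs $T^*_{s^\circ}$ with probability at most $1/2+1/n$.*

We have not optimized the exponents. The classical bound cannot exceed the input size, and Proposition 10 shows that any mask satisfying (b) requires $\Omega(\log n)$ quantum queries.

**Extensions.** With $O(n\log n)$ observations, the separation holds for a $1-o(1)$ fraction of all entries (Corollary 8). Theorem 1 also gives a bounded-error separation of $\mathrm{polylog}(n)$ versus $n/\mathrm{polylog}(n)$ for a partial Boolean function (Corollary 9).

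**Two thresholds that nearly coincide.** The construction rests on one observation. Consider a random graph of average degree $d$ whose edges report relative signs with bias $\beta$.

The spectral method works on the whole graph when $\beta\sqrt d>1$. A classical algorithm sees only a small subgraph, and what it learns is bounded by a sum of $\beta^{|P|}$ over paths $P$ in that subgraph. Only about half of the steps of such a path can branch, so this sum also becomes critical near $\beta\sqrt d=1$.

Small subgraphs of a random graph force a few additional steps that do not branch. As a result, at $\beta\sqrt d\approx1+1/\log n$ the spectral method already works while the path sum is still small.

**Scope.** The example is a $k=2$ instance embedded in order $k$, and it uses only the lowest Kikuchi level. The mask can be sampled efficiently but is not explicit. The circuits of [3] implement each oracle call by a pass over all observed entries, and with that implementation our result gives no advantage in gate count. We make no claim about detection.

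### 1.5 Earlier query separations

The question of the largest quantum query speedup goes back to Buhrman *et al.* [10]. Aaronson and Ambainis [11] proposed $r$-fold Forrelation as an extremal problem. Following Tal [12], Bansal and Sinha [13] and Sherstov, Storozhenko and Wu [14] proved bounded-error separations of $2^{O(r)}$ versus $\tilde\Omega(n^{1-1/r})$. For polylogarithmic quantum cost, these give a classical bound of $n^{1-\Theta(1/\log\log n)}$. We know of no earlier separation as large as Corollary 9.

Exponential separations are known for traversing layered graphs [15, 16] and for guided stoquastic Hamiltonians [17]. Those lower bounds hide the graph behind an oracle. Our graph is public, and the same instance is classically easy when the noise is removed. A superpolynomial speedup under constant noise is also known for the hidden shift problem [18].

Several ingredients below are borrowed. Moving along a sequence of overlapping eigenstates is due to Aharonov and Ta-Shma [19]. Chen *et al.* [20] stitch together local spectral estimates for classical community recovery. The threshold $\beta\sqrt d=1$ is known [21, 22], and Proposition 3 is a quantitative version of it. Proposition 6 combines inequalities of Ginibre [23] and Fisher [24].

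## 2 Construction

### 2.1 Notation and parameters

Logarithms are natural. Implied constants may depend on $k$ and $\rho$, and $n$ is always sufficiently large. Let $W$ be the largest power of two not exceeding $n/\log^{13}n$, and set
$$\Lambda=\lceil\log W\rceil,\qquad \varepsilon=1/\Lambda,\qquad L=5\Lambda^2 .$$
Let $c$ be the least odd positive integer with $\rho^c\le\Lambda^{-5}$, and set
$$\beta=\rho^c,\qquad d=\left\lceil\frac{(1+\varepsilon)^2}{\beta^2}\right\rceil,\qquad \theta=\beta\sqrt d,\qquad \Delta=\lfloor(1+\varepsilon)d\rfloor,\qquad v_0=\frac{W}{(Ld)^7}.$$
Then
$$c=O(\log\Lambda),\qquad \beta=\Theta(\Lambda^{-5}),\qquad \Lambda^{10}\le d=O(\Lambda^{10}),$$
$$1+\varepsilon\le\theta\le1+2\varepsilon,\qquad v_0=\Omega(n/\log^{97}n).$$
We write $u=W^{-1/2}(1,\dots,1)\in\mathbb R^W$.

### 2.2 The layered graph

The random graph $G$ has layers $V_1,\dots,V_{2L}$, each of size $W$. Its edges come in the following independent groups.

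- **Blocks.** For $1\le j\le L$, each pair in $V_{2j-1}\times V_{2j}$ is an edge independently with probability $d/W$.
- **Links.** For $1\le j<L$, the layers $V_{2j}$ and $V_{2j+1}$ are joined by a uniformly random perfect matching.

The graph $G^+$ is obtained by adding a vertex $a$ adjacent to all of $V_1$ and a vertex $b$ adjacent to all of $V_{2L}$. It is bipartite, with $a$ and $b$ on opposite sides.

**Proposition 2.** *With probability $1-o(1)$, the graph $G$ has the following properties.*

*(i) Its maximum degree is at most $\Delta$.*

*(ii) Every nonempty subgraph on at most $v_0$ vertices has a vertex of degree at most one, or two adjacent vertices of degree two.*

*Proof.* Each degree is at most one plus a binomial variable of mean $d$. It exceeds $\Delta$ with probability $e^{-\Omega(\varepsilon^2d)}$, so (i) follows from a union bound.

Suppose a subgraph with $v$ vertices violates (ii). Let it have $v_2$ vertices of degree two and $v_3=v-v_2$ vertices of larger degree, and let $D$ be the sum of the larger degrees. Then $D\ge3v_3$. Also $D\ge2v_2$, because no two vertices of degree two are adjacent. The total degree is therefore
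$$2v_2+D\ge2v_2+\tfrac45(3v_3)+\tfrac15(2v_2)=\tfrac{12}5v .$$
So some $v$ vertices span at least $h=\lceil6v/5\rceil$ edges.

Any $h\le W/2$ specified pairs are all edges with probability at most $(d/W)^h$, since each link edge contributes a factor of at most $2/W$. The probability that some $v$ vertices span $h$ edges is at most
$$\binom{2LW}{v}\binom{\binom v2}{h}\Big(\frac dW\Big)^h\le\Big(\frac{2eLW}{v}\Big)^v\Big(\frac{2vd}{W}\Big)^{6v/5}=\Big[4eLd\Big(\frac{2vd}{W}\Big)^{1/5}\Big]^v .$$
For $v\le v_0$ the bracket is $O((Ld)^{-1/5})$, so the sum over $1\le v\le v_0$ is $o(1)$. ∎

### 2.3 Tensor model

Replace each edge of $G^+$ by a path of $c$ edges. Since $c$ is odd, the resulting graph is bipartite, with $a$ on the left and $b$ on the right. It has $O(cLdW)=o(n)$ vertices and edges. Number the vertices of each side by distinct elements of $[n]$.

For a left vertex $x$ and a right vertex $y$, define the position
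$$s(x,y)=(\underbrace{x,\dots,x}_{\lfloor k/2\rfloor},\underbrace{y,\dots,y}_{\lceil k/2\rceil}).$$
The mask $\mathcal S$ consists of the positions of the edges of the subdivided graph. The target is $s^\circ=s(a,b)$.

Give the vertices the labels
$$\sigma_x=\prod_{i\le\lfloor k/2\rfloor}z_i(x),\qquad\sigma_y=\prod_{i>\lfloor k/2\rfloor}z_i(y).$$
Then $T^*_{s(x,y)}=\sigma_x\sigma_y$, and the task is to find $\sigma_a\sigma_b$. For a uniformly random spike, the labels are independent uniform signs.

For an edge $e=xy$ of $G^+$, let $Y_e$ be the product of the $c$ observed entries along its path. The interior labels cancel, so
$$Y_e=\sigma_x\sigma_y\zeta_e ,$$
where the $\zeta_e$ are independent signs of mean $\beta$. Evaluating $Y_e$ costs $O(c)$ queries.

For even $k$, the tensor with entries $Y_e$ has a simple Kikuchi matrix at level $k/2$. Identify each vertex with its set of $k/2$ variables. These sets span an invariant subspace, on which the Kikuchi matrix is the adjacency matrix of $G^+$ signed by $Y$. We use the following parts of this matrix:

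- $A_j:\mathbb R^{V_{2j-1}}\to\mathbb R^{V_{2j}}$, the signed matrix of block $j$;
- $M_j:\mathbb R^{V_{2j}}\to\mathbb R^{V_{2j+1}}$, the signed permutation matrix of link $j$;
- the unit vectors $g_a=W^{-1/2}(Y_{ax})_{x\in V_1}$ and $g_b=W^{-1/2}(Y_{xb})_{x\in V_{2L}}$.

## 3 Quantum algorithm

### 3.1 Overview of algorithm

Each $A_j$ has one isolated singular value. The algorithm starts in $g_a$, amplifies its component along the top right singular vector of $A_1$, and maps it to the top left singular vector. Applying $M_1$ then gives a guiding state for $A_2$, and the procedure repeats until it reaches $g_b$.

Every amplification uses an odd polynomial, so it preserves the sign of the overlap being amplified. The product of these signs is $\sigma_a\sigma_b$, and a Hadamard test reads it out.

Changing the spike only multiplies rows and columns by signs. In Sections 3.2 and 3.3 we therefore take $\sigma\equiv1$, and probabilities are over both $G$ and the noise.

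### 3.2 The spectral gap

We use two standard results.

- **Norm bound** (from [25, Thm. 4.8]). Let $X$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered, and bounded by $B$ in absolute value. Suppose $\sum_j\mathbb EX_{ij}^2\le1$ for every $i$. Then for even $t$,
$$(\mathbb E\operatorname{tr}X^t)^{1/t}\le2N^{1/t}+O\big(\sqrt t\,BN^{2/t}\big).$$
- **Convex concentration** [26]. A convex 1-Lipschitz function of independent variables in $[-1,1]$ differs from its median by at least $x$ with probability at most $4e^{-x^2/16}$.

**Proposition 3.** *Let $A=A_j$. Except with probability $e^{-\Omega(\Lambda^2)}$, its two largest singular values satisfy*
$$s_1(A)\ge(2+\varepsilon^2/2)\sqrt d,\qquad s_2(A)\le(2+\varepsilon^2/4)\sqrt d,$$
*and there are unit vectors $\phi,\chi$ with $A\phi=s_1(A)\chi$ and $\langle u,\phi\rangle,\langle u,\chi\rangle\ge\varepsilon^2/5$.*

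*Proof.* The entries of $A$ are independent. Their odd moments equal $\beta d/W$ and their even moments equal $d/W$. Hence
$$A/\sqrt d=\theta uu^\top+X,$$
where $X$ has independent centered entries of variance at most $1/W$, bounded by $2/\sqrt d$. Set $t=2\Lambda^4$.

*Second singular value.* Apply the norm bound to the symmetric dilation of $X$. Since $(2W)^{1/t}=1+O(\varepsilon^3)$ and $\sqrt{t/d}=O(\varepsilon^3)$, we get $(\mathbb E\|X\|^t)^{1/t}\le2+O(\varepsilon^3)$. By Markov's inequality, $\|X\|\le2+\varepsilon^2/4$ except with probability $e^{-\Omega(\varepsilon^2t)}=e^{-\Omega(\Lambda^2)}$. The perturbation has rank one, so $s_2(A)\le\sqrt d\,\|X\|$.

*First singular value.* Let $H$ be the symmetric dilation of $A/\sqrt d$, and let $w$ be the uniform unit vector in $\mathbb R^{2W}$. Expand $\mathbb E\,w^\top H^tw$ as a sum over walks in the complete bipartite graph. Every term is nonnegative, so we may keep only some of the walks.

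Consider a path of length $t$ on $\{0,1,2,\dots\}$ from $0$ to $0$, with up steps, down steps, and level steps allowed only at height $0$. Associate walks to it as follows. Each up or level step moves to a vertex not visited before. Each down step reverses the latest up step that has not yet been reversed. Level steps then use their edge once and up steps have their edge used twice, so different paths give different walks.

Each new vertex can be chosen in at least $W-t$ ways. A level step therefore contributes at least $(1-t/W)\theta$, and an up step together with its down step contributes at least $1-t/W$. Let $J$ be the adjacency operator of the half-line with a loop of weight $\theta$ at $0$. We obtain
$$\mathbb E\|H\|^t\ge\mathbb E\,w^\top H^tw\ge(1-t/W)^t\,(J^t)_{00}.$$
The vector $(\theta^{-h})_{h\ge0}$ is an eigenvector of $J$ with eigenvalue $\theta+1/\theta$. Since $t$ is even,
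$$(J^t)_{00}\ge(1-\theta^{-2})(\theta+1/\theta)^t\ge\varepsilon\,(\theta+1/\theta)^t .$$
Also $\theta+1/\theta\ge2+\varepsilon^2/(1+\varepsilon)$. It follows that $(\mathbb E\|H\|^t)^{1/t}\ge2+\varepsilon^2-O(\varepsilon^3)$.

The norm $\|H\|$ is a convex $d^{-1/2}$-Lipschitz function of the entries of $A$. By convex concentration, its median differs from $(\mathbb E\|H\|^t)^{1/t}$ by $O(\sqrt{t/d})=O(\varepsilon^3)$. Applying concentration again gives $\|H\|\ge2+\varepsilon^2/2$, except with probability $e^{-\Omega(\varepsilon^4d)}$.

*Overlaps.* For top singular vectors $\phi,\chi$,
$$\theta\langle\chi,u\rangle\langle u,\phi\rangle\ge s_1(A)/\sqrt d-\|X\|\ge\varepsilon^2/4 .$$
The two overlaps have the same sign and magnitude at most one. After negating both vectors if necessary, each overlap is at least $\varepsilon^2/(4\theta)\ge\varepsilon^2/5$. ∎

### 3.3 Bounding the guiding state overlaps

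Let $\phi_j,\chi_j$ be the vectors given by Proposition 3 for $A_j$. Put $\chi_0=g_a$, $\phi_{L+1}=g_b$ and $M_0=M_L=I$. Define
$$\omega_j=\langle\phi_{j+1},M_j\chi_j\rangle\quad(0\le j\le L),\qquad\tau=\beta\varepsilon^4/50 .$$

**Proposition 4.** *Except with probability $O(\Lambda^{20}/W)$, every block satisfies Proposition 3 and every $\omega_j$ is at least $\tau$.*

*Proof.* Condition on the blocks, and assume that they all satisfy Proposition 3. The links and the signs on the edges at $a$ and $b$ are independent of the blocks.

For $1\le j<L$, put $\alpha=\langle u,\chi_j\rangle$ and $\alpha'=\langle u,\phi_{j+1}\rangle$. We have $\omega_j=\sum_x\zeta_x\,\chi_j(x)\,\phi_{j+1}(\pi x)$, with $\pi$ a uniform permutation and $\zeta_x$ independent signs of mean $\beta$. Therefore
$$\mathbb E\omega_j=\beta\alpha\alpha'\ge2\tau,\qquad\mathbb E\omega_j^2=\frac1W+\beta^2\frac{(W\alpha^2-1)(W\alpha'^2-1)}{W(W-1)}\le\frac1W+(\beta\alpha\alpha')^2 .$$
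Similarly, $\omega_0$ has mean $\beta\langle u,\phi_1\rangle\ge2\tau$ and variance at most $1/W$, and the same bounds hold for $\omega_L$. By Chebyshev's inequality, the total failure probability is at most $(L+1)/(W\tau^2)=O(\Lambda^{20}/W)$. ∎

Call the pair $(G,\zeta)$ *good* if the conclusion of Proposition 4 holds.

For a general spike, multiply $\phi_j$ and $\chi_j$ ($1\le j\le L$) entrywise by the labels of their layers. This gives top singular vectors of the actual matrices $A_j$, whose singular values do not depend on the spike. The overlaps $\omega_1,\dots,\omega_{L-1}$ are unchanged, while $\omega_0$ is multiplied by $\sigma_a$ and $\omega_L$ by $\sigma_b$. Thus, for a good pair and every spike,
$$|\omega_j|\ge\tau\ \text{ for all }j,\qquad\prod_{j=0}^L\operatorname{sgn}\omega_j=\sigma_a\sigma_b .\tag{1}$$

### 3.4 Sign estimation and query count

We use the following facts about the quantum singular value transformation [27].

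- Let $A$ have entries in $\{0,\pm1\}$ and at most $r$ nonzero entries in each row and column. Then $A/r$ has a block encoding that uses $O(1)$ calls to the evaluation and adjacency oracles. Block encodings can be multiplied and adjointed.
- Let $p$ be a real odd polynomial of degree $D$, bounded by one on $[-1,1]$. From a block encoding of $B=\sum_is_i\,l_ir_i^\top$, one obtains a block encoding of $p(B):=\sum_ip(s_i)\,l_ir_i^\top$ with $O(D)$ uses. For contractions $B$ and $B'$, $\|p(B)-p(B')\|\le4D\sqrt{\|B-B'\|}$.
- For $\delta,\nu\in(0,1/2)$ there is a real odd polynomial $p_{\delta,\nu}$ of degree $O(\delta^{-1}\log\nu^{-1})$. It is bounded by one on $[-2,2]$ and is within $\nu$ of $\operatorname{sgn}x$ when $\delta\le|x|\le2$.

**Proposition 5.** *Suppose $G$ has maximum degree at most $\Delta$. There is a quantum algorithm making $O(\Lambda^{20}\log\Lambda)$ queries that outputs $\sigma_a\sigma_b$ with probability at least $1-1/W$ whenever $(G,\zeta)$ is good.*

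*Proof.* Identify every layer with the basis states of $\log_2W$ qubits, and let $e_0$ be the all-zero state. Put $\phi_0=\chi_{L+1}=e_0$ and $P_j=\chi_j\phi_j^\top$ for $0\le j\le L+1$.

The operators $P_0=g_ae_0^\top$ and $P_{L+1}=e_0g_b^\top$ can be block-encoded using Hadamard gates and one phase query to $Y$. For the other $P_j$, set
$$x_0=\frac{(2+3\varepsilon^2/8)\sqrt d}{\Delta},\qquad\delta=\frac{\varepsilon^2\sqrt d}{8\Delta},\qquad f(x)=\frac{p_{\delta,W^{-4}}(x-x_0)+p_{\delta,W^{-4}}(x+x_0)}2 .$$
The polynomial $f$ is odd, is bounded by one on $[-1,1]$, and has degree $O(\Lambda^8)$. It is within $W^{-4}$ of $0$ on $[0,x_0-\delta]$ and within $W^{-4}$ of $1$ on $[x_0+\delta,1]$. Proposition 3 therefore gives $\|f(A_j/\Delta)-P_j\|\le W^{-4}$.

For $0\le j\le L$ we can now block-encode
$$B_j=P_{j+1}M_jP_jP_j^\top=\omega_j\,\chi_{j+1}\chi_j^\top$$
to error $3W^{-4}$. Apply $p_{\tau,W^{-2}}$, which has degree $O(\Lambda^{10})$. By (1), this block-encodes
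$$\widehat B_j=\operatorname{sgn}(\omega_j)\,\chi_{j+1}\chi_j^\top$$
to error $O(\Lambda^{10}W^{-2})$. The product telescopes:
$$e_0^\top\widehat B_L\cdots\widehat B_0P_0\,e_0=\prod_{j=0}^L\operatorname{sgn}\omega_j=\sigma_a\sigma_b .$$
Multiplying the block encodings gives a unitary whose all-zero diagonal entry is $\sigma_a\sigma_b+O(\Lambda^{12}W^{-2})$. One Hadamard test returns this sign with the stated probability.

The number of queries is $O(L\cdot\Lambda^{10}\cdot\Lambda^8\cdot c)=O(\Lambda^{20}\log\Lambda)$. Adjacency information costs no queries because the mask is public. If it is supplied by an oracle, the whole circuit has polylogarithmic size. ∎

## 4 Classical lower bound

We bound the posterior bias of $\sigma_a\sigma_b$ for *every* small set of entries and *every* assignment of values to them. Adaptivity then needs no separate treatment. In this section $G$ is fixed and the spike is uniformly random.

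### 4.1 Reduction to paths

**Proposition 6.** *Let $F$ be a set of edges of $G^+$, and condition on any values of the entries along their subdividing paths. Then*
$$\big|\mathbb E[\sigma_a\sigma_b\mid\text{these values}]\big|\le\sum_{P}\beta^{|P|},$$
*where $P$ ranges over the self-avoiding paths from $a$ to $b$ in $F$, and $|P|$ is the number of edges of $P$.*

*Proof.* After summing over the interior labels of each subdividing path, the posterior is proportional to $\prod_{xy\in F}(1+\beta Y_{xy}\sigma_x\sigma_y)$. This is the Ising model with couplings given by $\tanh J_{xy}=\beta Y_{xy}$.

We first compare it with the model whose couplings are $|J_{xy}|$, following [23]. Take a configuration $\sigma$ for $|J|$, and write the configuration for $J$ as the entrywise product $\sigma\nu$. With $Z_J$ and $Z_{|J|}$ the partition functions,
$$Z_JZ_{|J|}\big(\langle\sigma_a\sigma_b\rangle_{|J|}\pm\langle\sigma_a\sigma_b\rangle_J\big)=\sum_\nu(1\pm\nu_a\nu_b)\sum_\sigma\sigma_a\sigma_b\exp\sum_{xy\in F}\big(|J_{xy}|+J_{xy}\nu_x\nu_y\big)\sigma_x\sigma_y .$$
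All couplings on the right are nonnegative, so expanding the exponential shows that the right side is nonnegative. Hence $|\langle\sigma_a\sigma_b\rangle_J|\le\langle\sigma_a\sigma_b\rangle_{|J|}$.

Next, following [24], let $\partial C$ be the set of odd-degree vertices of an edge set $C\subseteq F$. Then
$$\langle\sigma_a\sigma_b\rangle_{|J|}=\frac{\sum_{\partial C=\{a,b\}}\beta^{|C|}}{\sum_{\partial C=\emptyset}\beta^{|C|}} .$$
Every set in the numerator is the edge-disjoint union of a self-avoiding path from $a$ to $b$ and a set in the denominator. The bound follows. ∎

### 4.2 Counting paths in small subgraphs

The next proposition is the main step. It shows that path sums in small subgraphs remain small at a weight slightly *larger* than $\beta$, although $\beta$ is already above the spectral threshold.

**Proposition 7.** *Let $G$ satisfy Proposition 2, let $F$ be a subgraph of $G$ on at most $v_0$ vertices, and put $\gamma=(1+\varepsilon)\beta$. Then*
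$$\sum_P\gamma^{|P|}=O(\Lambda^2W),$$
*where $P$ ranges over all self-avoiding paths in $F$.*

*Proof.* *Ordering the vertices.* By Proposition 2(ii), we can empty $F$ in rounds. Each round removes either one vertex of current degree at most one, or two adjacent vertices of current degree two.

Call a step along an edge *up* ($\uparrow$) if it leads to a vertex removed in a later round. Call it *down* ($\downarrow$) if it leads to an earlier round, and *flat* ($\to$) if it stays in the same round. Each vertex has at most one up step and at most one flat step available.

Let $U_{xy}=1$ if the step from $x$ to $y$ is up, and let $S_{xy}=1$ if it is flat. All other entries are zero. Then $U$ has row sums at most $1$ and column sums at most $\Delta$. The matrix $S$ is symmetric with row sums at most $1$. Define
$$\Phi=I+\gamma S,\qquad R=\Phi\sum_{h\ge0}(\gamma U\Phi)^h .$$
The matrix $R$ counts, with weight $\gamma$ per step, the walks with no down step and no two consecutive flat steps. Its transpose counts the corresponding walks with no up step.

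*Decomposing a path.* A self-avoiding path contains neither $\downarrow\uparrow$ nor $\to\to$, because in both cases the second step would reverse the first. So it can change from descending to ascending only through the pattern $\downarrow\to\uparrow$.

Cut the path at the flat step of every such pattern. In each remaining piece, no up step comes after a down step. The piece is therefore a walk counted by $R$ followed by a walk counted by $R^\top$. All the matrices are nonnegative, so
$$\sum_P\gamma^{|P|}\le\sum_{j\ge0}\mathbf 1^\top RR^\top\big(\gamma S\,RR^\top\big)^j\,\mathbf 1 .\tag{2}$$

*Bounding $R$.* The row sums of $(U\Phi)^h$ are at most $(1+\gamma)^h$. Its column sums are at most $(1+\gamma)^h\Delta^h$. They are also at most $(1+\gamma)^hW$, because there are at most $W$ rows.

The norm of a nonnegative matrix is at most the geometric mean of its largest row sum and its largest column sum. Since $W\le\Delta^\Lambda$,
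$$\|(\gamma U\Phi)^h\|\le\big(\gamma(1+\gamma)\big)^h\,\Delta^{\min(h,\Lambda)/2}.$$
Our choice of parameters gives
$$\gamma(1+\gamma)\sqrt\Delta\le(1+\varepsilon)^{5/2}\,\theta\le e^{5\varepsilon}.$$
Each term with $h\le\Lambda$ therefore has norm at most $e^5$, and each later term has norm at most $e^5\,2^{-(h-\Lambda)}$. Thus $\|R\|=O(\Lambda)$.

It follows that $\|\gamma SRR^\top\|=O(\beta\Lambda^2)\le1/2$. The series (2) is then at most $2W\|R\|^2=O(\Lambda^2W)$. ∎

## 5 Separations for tensor completion

### 5.1 Proof of Theorem 1

By Proposition 4 and Markov's inequality, all but an $o(1)$ fraction of the graphs $G$ satisfy
$$\Pr_\zeta[(G,\zeta)\text{ is good}]\ge1-W^{-1/2}.$$
Fix such a graph that also satisfies Proposition 2. Part (a) follows from Proposition 5.

For part (b), condition on any values of any $q\le n/\log^{100}n$ observed entries. Reveal also the remaining entries on each subdividing path that they touch. These paths correspond to at most $q$ edges of $G^+$, which meet at most $2q\le v_0$ vertices of $G$.

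A self-avoiding path from $a$ to $b$ is determined by its interior, which is a path in $G$ with at least $2L-1$ edges. By Propositions 6 and 7, the posterior mean of $\sigma_a\sigma_b$ has magnitude at most
$$(1+\varepsilon)^{-(2L-1)}\cdot O(\Lambda^2W)\le e^{-8\Lambda}\cdot O(\Lambda^2W)\le W^{-6}.$$
Averaging over the additional entries preserves this bound.

Reaching a given leaf of a deterministic decision tree is exactly the event that certain entries take certain values. So at every leaf of a tree of depth at most $q$, the output is correct with conditional probability at most $1/2+W^{-6}/2\le1/2+1/n$. A randomized algorithm is a mixture of such trees. ∎

### 5.2 Almost every entry

**Corollary 8.** *Fix $k\ge2$ and $\rho\in(0,1)$. For all large $n$ there are a mask of size $O(n\log n)$ and a set $\Omega\subseteq[n]$ of size $(1-o(1))n$ with the following property. For a uniformly random spike, any given entry in $\Omega^k$ can be predicted with probability $1-o(1)$ using $O(\log^{21}n)$ quantum queries. No such entry can be predicted with probability above $1/2+o(1)$ using $n/\log^{101}n$ classical queries.*

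*Proof.* Place the mask of Theorem 1 on the first $\lceil n/\log n\rceil$ indices, with target $s^\circ=(s_1,\dots,s_k)$. From the remaining indices, reserve disjoint sets $I_1,\dots,I_k$ of size $\lceil 4\rho^{-4}\log n\rceil$. Let $\Omega$ be the rest.

For each mode $i$, each $w\in\Omega\cup\{s_i\}$ and each $h\in I_i$, observe the position with $w$ in coordinate $i$ and $h$ in all other coordinates. Its noiseless value is $\mu_i(w)\nu_i(h)$, where
$$\mu_i(w)=z_i(w)z_i(s_i),\qquad\nu_i(h)=z_i(s_i)\prod_{i'\ne i}z_{i'}(h).$$
For $(w_1,\dots,w_k)\in\Omega^k$ we have
$$T^*_{(w_1,\dots,w_k)}=T^*_{s^\circ}\prod_i\mu_i(w_i).$$

Given the spike and $w\in\Omega$, the product of the observations for $(i,w,h)$ and $(i,s_i,h)$ has mean $\rho^2\mu_i(w)$, independently over $h$. A majority vote finds $\mu_i(w)$ except with probability $n^{-2}$. Together with Theorem 1(a), this gives the quantum algorithm.

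The variables $\mu$, $\nu$ and the new observations are jointly independent of $T^*_{s^\circ}$ and the old observations. A classical algorithm can therefore simulate them, and a predictor for an entry in $\Omega^k$ becomes a predictor for $T^*_{s^\circ}$. Theorem 1(b) now applies. ∎

In this corollary the classical difficulty lies in one sign, which all the entries in $\Omega^k$ share.

### 5.3 Partial Boolean functions

**Corollary 9.** *For all large $n$ there is a partial Boolean function on $n$ bits with bounded-error quantum query complexity $O(\log^{21}n)$ and bounded-error randomized query complexity at least $n/\log^{100}n$.*

*Proof.* Take $k=2$ and $\rho=1/2$, and pad the list of observed entries to $n$ bits. Define $f(T)$ to be the sign that the algorithm of Theorem 1(a) outputs with probability at least $2/3$. Leave $f(T)$ undefined if there is no such sign.

The quantum bound holds by definition. Under the planted distribution, $f(T)$ is defined and equal to $T^*_{s^\circ}$ with probability $1-o(1)$. A bounded-error classical algorithm for $f$ thus predicts $T^*_{s^\circ}$ with probability at least $2/3-o(1)$, and Theorem 1(b) applies. ∎

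### 5.4 Optimality

**Proposition 10.** *Take any mask, any position $s$ and a uniformly random spike. Suppose a quantum algorithm with $Q$ queries outputs $T^*_s$ with probability greater than $1/2$. Then some set of at most $2Q$ observed positions has noiseless product identically equal to $T^*_s$. Multiplying these observations predicts $T^*_s$ with probability at least $(1+\rho^{2Q})/2$.*

*Proof.* The expected output is a multilinear polynomial of degree at most $2Q$ in the observations [28]. It correlates with $T^*_s$, so one of its monomials $\prod_{s'\in C}T_{s'}$ does too. That correlation equals
$$\rho^{|C|}\;\mathbb E\Big[T^*_s\prod_{s'\in C}T^*_{s'}\Big].$$
The expression in brackets is a parity of the spike. Its mean is zero unless it is identically one. ∎

On any mask satisfying Theorem 1(b), it follows that either $2Q>n/\log^{100}n$ or $\rho^{2Q}\le2/n$. In both cases $Q=\Omega(\log n)$. The proposition also shows that, without noise, our instance can be solved with $\mathrm{polylog}(n)$ classical queries.

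## 6 Conclusion

For tensor completion on structured masks, the quantum query advantage is not limited to a fourth power. At any constant noise rate, repeated use of the guided spectral step reduces a nearly linear number of queries to a polylogarithmic number. No mask of size $n$ allows a substantially larger gap.

Three questions remain open. The first is whether the classical bound can be made linear in the number of observations. The second is whether an explicit mask achieves the same separation. The third is whether a comparable gap exists for distinguishing a planted tensor from pure noise.

## References

[1] M. B. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum* 4, 2020.

[2] A. Schmidhuber, R. O'Donnell, R. Kothari, R. Babbush. Quartic quantum speedups for planted inference. *Phys. Rev. X* 15, 2025.

[3] E. Fontana, S. Omanakuttan, J. L. Kim, J. Sullivan, M. Perlin, R. Shaydulin, S. Chakrabarti. End-to-end quantum algorithms for tensor problems. arXiv:2510.07273.

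[4] S. Aaronson, S. Ben-David, R. Kothari, S. Rao, A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. *STOC*, 2021.

[5] OpenAI. A nearly quartic separation between randomized and quantum query complexity. Preprint, github.com/openai/math, 2026.

[6] A. S. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

[7] A. Schmidhuber, M. B. Hastings. The Kikuchi hierarchy is sharp for kXOR. arXiv:2607.29672.

[8] M. B. Hastings. Accelerating classical and quantum tensor PCA. arXiv:2602.10366.

[9] M. Gupta, W. He, R. O'Donnell, N. G. Singer. A classical quadratic speedup for planted kXOR. arXiv:2508.09422.

[10] H. Buhrman, L. Fortnow, I. Newman, H. Röhrig. Quantum property testing. *SIAM J. Comput.* 37, 2008.

[11] S. Aaronson, A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *SIAM J. Comput.* 47, 2018.

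[12] A. Tal. Towards optimal separations between quantum and randomized query complexities. *FOCS*, 2020.

[13] N. Bansal, M. Sinha. k-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021.

[14] A. A. Sherstov, A. A. Storozhenko, P. Wu. An optimal separation of randomized and quantum query complexity. *STOC*, 2021.

[15] A. M. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, D. A. Spielman. Exponential algorithmic speedup by a quantum walk. *STOC*, 2003.

[16] S. Balasubramanian, T. Li, A. W. Harrow. Exponential speedups for quantum walks in random hierarchical graphs. arXiv:2307.15062.

[17] Y. Hamoudi, Y. Le Borgne, S. Teganahally Sridhara. Dequantization barriers for guided stoquastic Hamiltonians. arXiv:2602.23183.

[18] Provably superpolynomial quantum speedup for noisy hidden shift via partial trace Pauli filtering. arXiv:2612.49354.

[19] D. Aharonov, A. Ta-Shma. Adiabatic quantum state generation and statistical zero knowledge. *STOC*, 2003.

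[20] Y. Chen, G. Kamath, C. Suh, D. Tse. Community recovery in graphs with locality. *ICML*, 2016.

[21] A. Saade, F. Krzakala, M. Lelarge, L. Zdeborová. Spectral detection in the censored block model. *ISIT*, 2015.

[22] A. S. Bandeira, G. Cipolloni, D. Schröder, R. van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. Preprint, 2024.

[23] J. Ginibre. General formulation of Griffiths' inequalities. *Commun. Math. Phys.* 16, 1970.

[24] M. E. Fisher. Critical temperatures of anisotropic Ising lattices. II. General upper bounds. *Phys. Rev.* 162, 1967.

[25] R. Latała, R. van Handel, P. Youssef. The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.* 214, 2018.

[26] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.

[27] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019; arXiv:1806.01838.

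[28] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM* 48, 2001.
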